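# Honest Confidence Intervals under Unmeasured Confounding for Point-Pattern Treatments without Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal analyses of spatio-temporal point-pattern treatments assume that all confounders are measured, and regard this assumption as untestable. We show that it can be dropped if, given all confounders, the treatment events of a period do not inhibit one another. Hidden confounding then shows up as overdispersion. For bounded outcomes and known moment bounds, we construct confidence intervals from one trajectory of length $T$. They have finite-sample coverage for stochastic interventions of fixed duration, under spillover of unrestricted range and a possibly incorrect propensity score. Their expected length is at most of order $\sigma+\epsilon_T$, where $\sigma$ is the unknown size of the confounding and misspecification. For interventions that rescale the true treatment intensity, $\epsilon_T=T^{-1/4}$. For interventions with a specified intensity in $d$ dimensions, $\epsilon_T=T^{-\min\{1/4,\,(s+b)/(4s+d)\}}$, up to a logarithm when $b=d/4$. Here $s,b\in[0,1]$ are known Hölder exponents for the confounding and for the dependence of the mean outcome on event locations. Apart from that logarithm, neither term can be improved, and honest intervals cannot shrink if inhibition is allowed. For single-period interventions and conditionally Poisson treatments with equicontinuous intensities, we also derive sharp bounds.

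## 1 Introduction

Many policies act through events located in space and time, such as airstrikes, police stops and inspections. Papadogeorgou et al. (2022) and Zhou, Imai, Lyall and Papadogeorgou (2024) estimate the average and heterogeneous effects of such treatments from one time series, without restricting spillover or carryover. They compare stochastic interventions by weighting with a Poisson propensity score.

The price of this generality is paid on the treatment side. All confounders must be measured, and the propensity score model must be correct. Zhou et al. (2024) describe unconfoundedness as untestable and offer a sensitivity analysis. In their study of airstrikes, a distortion of the propensity score by a factor of about 1.16 or less can remove the estimated heterogeneity. Their analysis cannot say whether a distortion of that size is present.

We show that the data can bound the distortion. A mixture of Bernoulli distributions is Bernoulli, which is why a confounder of a binary treatment can be invisible. A nontrivial mixture of Poisson processes is overdispersed. This remains useful well beyond the Poisson model, provided that events within a period do not inhibit one another. Under that condition, hidden confounding, an incorrect intensity model and genuine clustering all increase the dispersion of the treatment counts. They cannot cancel, so one family of statistics controls all three.

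We use this fact to construct confidence intervals that are *honest*, meaning that they cover uniformly over the unknown confounding (Section 2). They require bounded outcomes and known moment bounds, and they apply to interventions of any fixed duration. When the propensity score is correct, their length is of order $T^{-1/4}$ in two leading cases. The first is an intervention that rescales the true treatment intensity. The second is an intervention with a specified intensity in the plane, when the mean outcome is Lipschitz in the location of each event. Neither case requires the confounder to be smooth. When the propensity score is incorrect, the intervals widen automatically.

We then show that the rates are optimal, up to a logarithm in one boundary case (Section 3). In the two leading cases, dropping unconfoundedness therefore changes the attainable length from $T^{-1/2}$ to $T^{-1/4}$. When confounding is strong, honest intervals cannot in general shrink to a point. For single-period interventions and conditionally Poisson treatments with equicontinuous intensities, we determine the identified set and give an honest interval that approaches it for i.i.d. periods (Section 4).

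**Related Literature.** Design-based inference from one trajectory assumes known or correctly modeled assignment probabilities (Bojinov and Shephard, 2019; Papadogeorgou et al., 2022). The recent point-process framework of Kresin et al. (2026) also assumes exchangeability. Approaches that allow hidden confounding restrict it to be constant over time or space (Christiansen et al., 2022), or impose weak dependence on the outcomes (Paschalidis et al., 2026). Worst-case bounds (Manski, 1990) and sensitivity bounds (e.g., Chernozhukov et al., 2021) stay wide even when no confounder exists.

The idea that dependence among several treatments reveals a shared confounder is due to Wang and Blei (2019). D'Amour (2019) shows that it does not give point identification. The closest work to ours is Zheng, D'Amour and Franks (2021), who show that it can give bounds, with explicit results for Gaussian factor models. We need no factor model, we allow misspecified assignment and a single dependent trajectory, and we determine the optimal length of honest intervals.

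Our tools have classical sources. Overdispersion has signaled hidden heterogeneity since Greenwood and Yule (1920), and counts on nested grids go back to Greig-Smith (1952). Lemma A.2 is a Poisson approximation bound of the type proved by Barbour and Brown (1992). The exponent $1/4$ is familiar from mixture models (Chen, 1995), and a threshold at $d/4$ from quadratic functionals (Bickel and Ritov, 1988). The lower bounds use the methods of Ingster (1987) and Low (1997).

## 2 The Proposed Methodology

In this section, we define the estimands, state the assumptions, and construct the intervals. All proofs are in the appendix.

### 2.1 Setup

Let $\Omega=[0,1]^d$. A point pattern $w$ is a finite counting measure on $\Omega$ with $|w|$ events, and $w+\delta_x$ is the pattern with one more event at $x$. We write $\Pi_g$ for the law of the Poisson process with intensity $g$. Unspecified integrals are over $\Omega$ with respect to Lebesgue measure.

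In period $t=1,\dots,T$ we observe covariates, a treatment pattern $W_t$, and an outcome $Y_t\in[-1,1]$. Let $\overline H_{t-1}$ be the observed history before $W_t$. The *complete history* $\overline H^*_{t-1}$ also contains all unobserved confounders realized before $W_t$, and $E_{t-1}$ denotes expectation given it.

A *system* consists of an initial law and two sequences of kernels. The assignment kernel $e_t^*$ draws $W_t$ given $\overline H^*_{t-1}$. The transition kernel then draws $Y_t$ and all variables of the next period given $(\overline H^*_{t-1},W_t)$. An intervention replaces assignment kernels and retains transition kernels. All kernels are unknown and may change over time, and past treatments may affect the hidden variables. If the complete history contains all potential outcomes, $e^*_t$ is the expanded propensity score of Zhou et al. (2024).

Let $\Lambda_t$ be the intensity of $e_t^*$. The analyst supplies a *working intensity* $\lambda_t$ and an *intervention intensity* $h_t$, both functions of $\overline H_{t-1}$. The working intensity may be fitted to earlier periods by any method, and it need not be correct. Define
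$$a_t=h_t/\lambda_t,\qquad r_t=a_t(\Lambda_t-\lambda_t),\qquad \rho_t(w)=\exp\Big\{\int(\lambda_t-h_t)\Big\}\prod_{x\in w}a_t(x).$$
Thus $\rho_t=\rho_t(W_t)$ is the usual inverse probability weight (IPW).

### 2.2 Causal estimands

We consider two interventions. The *specified* intervention draws the treatment from $F_j=\Pi_{h_j}$. The *scaled* intervention draws it from $F_j=\Pi_{a_j\Lambda_j}$. With $a_j\equiv2$, for example, it doubles the intensity at which events would have occurred. It is a point-pattern analogue of the incremental intervention of Kennedy (2019).

Fix a duration $M$ and assume $T\ge2M$. For $t\ge M$, set $G_{t,t+1}=Y_t$ and define, for $j=t,t-1,\dots,t-M+1$,
$$Q_{t,j}(w)=E\big[G_{t,j+1}\mid \overline H^*_{j-1},W_j=w\big],\qquad G_{t,j}=\int Q_{t,j}\,dF_j .$$
Then $G_{t,t-M+1}$ is the mean outcome at time $t$ had the last $M$ treatments followed the intervention. With $n=T-M+1$, our estimand is
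$$\theta=\frac1n\sum_{t=M}^T G_{t,t-M+1}.$$
We write $\theta^{\rm sc}$ for the scaled version. Causal effects are differences of such quantities.

Heterogeneous effects are included. Take $Y_t$ to be a coefficient from the period-$t$ regression of pixel-level outcome counts on moderators measured before the intervention. If this coefficient is bounded, the difference of two estimands is, after rescaling, a coefficient of the projected conditional average treatment effect of Zhou et al. (2024).

### 2.3 Assumptions

The following conditions hold for every $t$ and every complete history. The first collects boundedness requirements.

**Assumption 1.** *For a known $B\ge2$, we have $B^{-1}\le\lambda_t\le B$ and $0\le a_t\le B$. Under $e_t^*$, the factorial moment measure of order $k$ has a density bounded by $B^k$ for $k\le4$, and $E_{t-1}B^{2|W_t|}\le e^{B^3}$.*

The moment conditions hold for any Poisson process with intensity at most $B$. Since $\rho_t(w)\le e^BB^{|w|}$, the second moment of $\rho_t$ under $e^*_t$, or under any such Poisson process, is at most $K^2$, where $K=e^{B+B^3/2}$.

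The second condition replaces unconfoundedness.

**Assumption 2 (No inhibition).** *For every measurable $\varphi(x,w)\ge0$ that does not decrease when events are added to $w$,*
$$E_{t-1}\sum_{x\in W_t}\varphi(x,W_t-\delta_x)\ \ge\ \int E_{t-1}\varphi(x,W_t)\,\Lambda_t(x)\,dx .$$

In words, an event at $x$ does not make the rest of that period's pattern stochastically smaller. Conditionally Poisson treatments satisfy the condition with equality, by the Mecke equation (Last and Penrose, 2017, Chapter 4). Applying that equation to the process of clusters shows that Poisson cluster processes satisfy it too. The condition places no restriction on dependence across periods, or on how the hidden variables affect the outcome. It can fail when a quota limits the number of events per period.

The last condition is needed only for specified interventions. For $\gamma\in[0,1]$, let $|g|_\gamma=\sup_{x\ne y}|g(x)-g(y)|/\|x-y\|_\infty^\gamma$.

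**Assumption 3.** *For known $s,b\in[0,1]$ and $L\ge2B^2$: (a) $|r_t|_s\le L$; (b) the function $m(x)=Q_{t,j}(w+\delta_x)$ satisfies $|m|_b\le L$ for all $j$ and $w$.*

Part (a) holds automatically when $s=0$, and part (b) when $b=0$. Part (b) says that moving one event slightly changes the mean outcome slightly. It does not limit how far effects travel or how events interact.

### 2.4 Two-step inferential procedure

We first compute the ordinary IPW estimator. Let $\omega_{t,m}=\prod_{j=t-M+1}^{t-M+m}\rho_j$, with $\omega_{t,0}=1$, and set
$$\hat\theta=\frac1n\sum_{t=M}^T\omega_{t,M}Y_t,\qquad \hat S=\sum_{m=0}^{M-1}\Big(\frac1n\sum_{t=M}^T\omega_{t,m}^2\Big)^{1/2}.$$

We then measure overdispersion. For a function $g$, define
$$Z_t(g)=\Big\{\sum_{x\in W_t}g(x)-\int g\lambda_t\Big\}^2-\sum_{x\in W_t}g(x)^2 .$$
Let $\mathcal A_l$ be the partition of $\Omega$ into cubes of side $2^{-l}$. The dispersion statistics are
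$$U_t=Z_t(1),\qquad V_{t,l}=2^{ld}\sum_{A\in\mathcal A_l}Z_t(a_t1_A),$$
and $\bar U,\bar V_l$ denote their averages over $t=1,\dots,T$. They turn the standard assumptions into moment conditions on the observed data.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $a_t>0$. Then $EU_t\ge0$ and $EV_{t,l}\ge0$ for all $l$. These expectations are all zero if and only if $e^*_t=\Pi_{\lambda_t}$ almost surely, that is, if and only if $W_t$ is unconfounded and the working propensity score is correct.*

To construct the interval, let $J=\lfloor(\log_2T)/(4s+d)\rfloor$. Set $\pi_l=2^{-lb}$ if $b>0$, and $\pi_l=1\{l=J\}$ if $b=0$. Define
$$\eta=3B^2T^{-1/4}\Big(1+\sum_{l=0}^J\pi_l2^{ld/4}\Big).$$
The interval for $\theta$ is $I=[\hat\theta-\Delta,\hat\theta+\Delta]$, where
$$\Delta=3KL\hat S\Big\{(\bar U)_+^{1/2}+\sum_{l=0}^J\pi_l(\bar V_l)_+^{1/2}+L2^{-J(s+b)}+(2/\alpha)^{1/4}\eta\Big\}+\frac{(2/\alpha)^{1/2}MK^M}{\sqrt n}. \tag{1}$$
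The interval $I^{\rm sc}$ for $\theta^{\rm sc}$ uses the same formula with $J=0$, $\pi_0=1$ and $L=2$, and with the term $L2^{-J(s+b)}$ deleted.

### 2.5 Coverage and length

Let $c_t(x,y)$ be the second factorial moment density of $e^*_t$ minus $\Lambda_t(x)\Lambda_t(y)$, and let $\kappa_t=\iint c_t$. Both vanish for conditionally Poisson treatments. We measure the departure from the working model by
$$\sigma^2=\frac1T\sum_{t=1}^TE\Big[\int(\Lambda_t-\lambda_t)^2+\|c_t\|_\infty\Big],\qquad
\sigma_0^2=\frac1T\sum_{t=1}^TE\Big[\Big\{\int(\Lambda_t-\lambda_t)\Big\}^2+\Big(\int r_t\Big)^2+\kappa_t\Big].$$
The analyst does not need to know either quantity. Define
$$\epsilon_T=T^{-\min\{1/4,\ (s+b)/(4s+d)\}} .$$

**Theorem 1.** *Let $\alpha\in(0,1)$ and $T\ge2M$. There is a constant $C$, depending only on $(d,s,b,B,L,M,\alpha)$, with the following properties.*

*(a) Under Assumptions 1–3, $P(\theta\in I)\ge1-\alpha$ and $E|I|\le C(\sigma+\epsilon_T)$. If $b=d/4$, the term $\epsilon_T$ is multiplied by $\log T$.*

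*(b) Under Assumptions 1 and 2 alone, $P(\theta^{\rm sc}\in I^{\rm sc})\ge1-\alpha$ and $E|I^{\rm sc}|\le C(\sigma_0+T^{-1/4})$.*

When $b>d/4$, the rate in part (a) is $T^{-1/4}$ for every $s$, including $s=0$. Smoothness of the outcome can therefore replace all smoothness of the confounder.

Part (b) can give a shrinking interval even under strong confounding. Suppose that treatments are conditionally Poisson and $a_t$ is constant over space. Suppose also that hidden intelligence determines where events occur, while the observed history determines their expected number. If $\lambda_t$ gets that number right, then $\sigma_0=0$. The analyst need not assume that this is the case, because the interval remains valid when it is not.

The constants $B$ and $L$ play a different role from a sensitivity parameter. For any fixed values, the interval $I$ shrinks when $\sigma\to0$ and $s+b>0$. Estimating the propensity score has little cost: sequential fits with mean squared error $O(1/t)$ contribute only $O(T^{-1}\log T)$ to $\sigma^2$.

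Finally, the intervals give a test of no heterogeneity that is valid under hidden confounding. For a given moderator coefficient, compute an interval with error probability $\alpha/2$ for each of the two interventions, and reject when they are disjoint.

## 3 Lower bounds

The lower bounds already hold in a very simple setting. Let $\lambda_t\equiv1$ and $h_t\equiv a$ for a constant $a\in(0,B]$. Call an interval *honest* if it covers with probability at least $1-\alpha$ in every system that has i.i.d. periods and conditionally Poisson treatments, and that satisfies Assumptions 1 and 3. Let $P_0$ be the randomized experiment in which $W_t\sim\Pi_1$ and $Y_t$ is an independent random sign.

**Theorem 2.** *Fix $\alpha<1/2$ and $M$. There is a constant $c>0$ such that the following statements hold for all large $T$.*

*(a) Every honest interval for $\theta$ has expected length at least $c\,\epsilon_T$ under $P_0$. If $a\ne1$, every honest interval for $\theta^{\rm sc}$ has expected length at least $cT^{-1/4}$ under $P_0$.*

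*(b) For each $\delta\in[T^{-1/4},1/2]$, there is a system with $\sigma=\delta$ and $\sigma_0=(1+a^2)^{1/2}\delta$ under which every honest interval for $\theta$ has expected length at least $c\delta$. If $a\neq1$, the same holds for $\theta^{\rm sc}$.*

*(c) An interval that covers $\theta$ with probability at least $1-\alpha$ in every system satisfying Assumptions 1 and 3, but not necessarily Assumption 2, has expected length at least $c$ under $P_0$.*

Thus both terms in Theorem 1 are necessary. Part (c) shows that Assumption 2 cannot be deleted. Part (a) with $s=b=0$ shows that specified interventions need some smoothness, whether of the confounder or of the outcome.

## 4 Sharp bounds under strong confounding

Theorem 1 is most informative when $\sigma$ is small. We now describe what can be learned otherwise, in a narrower setting. Let $M=1$, and let $h_t=h$ be fixed, positive and continuous. Suppose that $e_t^*=\Pi_{\Lambda_t}$, where $\Lambda_t$ belongs to a known compact set $\mathcal K\subset C(\Omega)$ of functions with values in $[B^{-1},B]$. No other assumption is used in this section.

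Let $\ell_g(w)=e^{\int(1-g)}\prod_{x\in w}g(x)$ be the density of $\Pi_g$ with respect to $\Pi_1$. First suppose that periods are i.i.d. and that the data consist of draws $(W,Y)\sim P$. Set $\bar\ell(w)=E\ell_\Lambda(w)$ and $R=\bar\ell(W)/\ell_\Lambda(W)$. Let $q^R_w$ and $q_w^Y$ be the quantile functions of $R$ and $Y$ given $W=w$, and define
$$\theta^+=\int\!\!\int_0^1q^R_w(z)\,q^Y_w(z)\,dz\,\Pi_h(dw),\qquad \theta^-=\int\!\!\int_0^1q^R_w(z)\,q^Y_w(1-z)\,dz\,\Pi_h(dw).$$

For inference, let $\mathcal J$ be the set of laws $\nu$ of $(\Lambda,W,Y)$ under which $\Lambda\in\mathcal K$, $W\mid\Lambda\sim\Pi_\Lambda$ and $|Y|\le1$. Put $\vartheta(\nu)=E_\nu[Y\ell_h(W)/\ell_\Lambda(W)]$. Choose continuous functions $\phi_1,\phi_2,\dots$ of $(w,y)$, bounded by one, whose expectations determine the law of $(W,Y)$. Let
$$D(\nu,\nu')^2=\sum_{i\ge1}2^{-i}(E_\nu\phi_i-E_{\nu'}\phi_i)^2 .$$
With $\hat P$ the empirical law of $(W_t,Y_t)$, define
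$$I^\sharp=\{\vartheta(\nu):\nu\in\mathcal J,\ D(\nu,\hat P)\le(\alpha T)^{-1/2}\}.$$

**Theorem 3.** *In the setting of this section:*

*(a) For i.i.d. periods, $P$ determines $\theta^\pm$, and the set of values of $E\theta$ compatible with $P$ is exactly $[\theta^-,\theta^+]$. If $Y$ is nondegenerate given $W=w$ for almost every $w$, this set is a point if and only if $\Lambda$ is nonrandom.*

*(b) For every system, i.i.d. or not, $P(\theta\in I^\sharp)\ge1-\alpha$.*

*(c) For i.i.d. periods, $I^\sharp$ contains $[\theta^-,\theta^+]$ with probability at least $1-\alpha$. For each $\varepsilon>0$, almost surely $I^\sharp\subset[\theta^--\varepsilon,\theta^++\varepsilon]$ for all large $T$.*

The variable $R$ is the ratio of the observable propensity score to the true one. A sensitivity analysis postulates a bound on this ratio. Here, its entire conditional distribution is identified, and only its dependence with the outcome is unknown.

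## 5 Discussion

For point-pattern treatments, unconfoundedness and a correct propensity score can be replaced by a one-sided condition on how events interact within a period, together with boundedness and, for specified interventions, mild smoothness. The data then determine how wide an honest interval must be.

Several limitations remain. The absence of inhibition is itself untestable, as the proof of Theorem 2(c) shows, and must be argued from knowledge of the assignment process. The constants in (1) are very conservative and grow exponentially with $M$, so sharper calibration is needed before routine use. We report no simulations or empirical analysis. Our bounds differ by a logarithm at $b=d/4$. Finally, the sharp bounds cover only $M=1$, and computing $I^\sharp$ requires an infinite-dimensional convex program.

## References

Barbour, A. D. and T. C. Brown (1992). Stein's method and point process approximation. *Stochastic Processes and their Applications* 43, 9–31.

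Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Bojinov, I. and N. Shephard (2019). Time series experiments and causal estimands: exact randomization tests and trading. *Journal of the American Statistical Association* 114, 1665–1682.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics* 23, 221–233.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis (2021). Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398.

Christiansen, R., M. Baumann, T. Kuemmerle, M. Mahecha and J. Peters (2022). Toward causal inference for spatio-temporal data: conflict and forest loss in Colombia. *Journal of the American Statistical Association* 117, 591–601.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. *AISTATS*.

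Greenwood, M. and G. U. Yule (1920). An inquiry into the nature of frequency distributions representative of multiple happenings. *Journal of the Royal Statistical Society* 83, 255–279.

Greig-Smith, P. (1952). The use of random and contiguous quadrats in the study of the structure of plant communities. *Annals of Botany* 16, 293–316.

Ingster, Y. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications* 31, 333–337.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114, 645–656.

Kresin, C., D. A. Clark, L. Davis and M. Hazelton (2026). Causal inference for spatiotemporal point processes in the presence of outcome spillover and carryover. arXiv:2604.12124.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

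Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* 80, 319–323.

Papadogeorgou, G., K. Imai, J. Lyall and F. Li (2022). Causal inference with spatio-temporal data: estimating the effects of airstrikes on insurgent violence in Iraq. *Journal of the Royal Statistical Society B* 84, 1969–1999.

Paschalidis, P., C. Daskalakis and D. Shah (2026). Causal inference for sequential settings under interference and latent confounding. arXiv:2607.14940.

Wang, Y. and D. M. Blei (2019). The blessings of multiple causes. *Journal of the American Statistical Association* 114, 1574–1596.

Zheng, J., A. D'Amour and A. Franks (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

Zhou, L., K. Imai, J. Lyall and G. Papadogeorgou (2024). Estimating heterogeneous treatment effects for spatio-temporal causal inference. arXiv:2412.15128.

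# Supplementary Appendix

## A Properties of the dispersion statistics

Until Appendix B.2, we fix a period, condition on its complete history, and drop the index $t$. Assumptions 1 and 2 are in force. Let $P_l$ be the orthogonal projection in $L^2(\Omega)$ that averages over the cubes of $\mathcal A_l$, and let $\|\cdot\|$ be the norm of that space. Define the linear functional
$$\mathcal M(\varphi)=E\sum_{x\in W}\varphi(x,W-\delta_x)-\int E\varphi(x,W)\Lambda(x)\,dx .$$
Assumption 2 states that $\mathcal M(\varphi)\ge0$ for nonnegative, nondecreasing $\varphi$.

### A.1 Moments

**Lemma A.1.** *We have $c\ge0$ almost everywhere, and*
$$u:=EU=\Big\{\int(\Lambda-\lambda)\Big\}^2+\kappa,\qquad v_l:=EV_l=\|P_lr\|^2+2^{ld}\sum_{A\in\mathcal A_l}\iint_{A\times A}a(x)a(y)c(x,y)\,dx\,dy.$$
*Moreover, $EU^2\le49B^8$ and $EV_l^2\le49B^82^{ld}$.*

**Proof.** For $k\ge0$, the function $\varphi(x,w)=\sum_{y\in w}k(x,y)$ gives $\iint kc=\mathcal M(\varphi)\ge0$. Hence $c\ge0$. Expanding the square in $Z(g)$ gives
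$$EZ(g)=\Big\{\int g(\Lambda-\lambda)\Big\}^2+\iint g(x)g(y)c(x,y)\,dx\,dy.$$
Both identities follow, since $\|P_lr\|^2=2^{ld}\sum_A(\int_Ar)^2$.

Next, let $k(x,y)=2^{ld}a(x)a(y)$ when $x,y$ lie in the same cube, and $k(x,y)=0$ otherwise. Then
$$V_l=\sum_{x\ne y}k(x,y)-2\sum_{x\in W}\int k(x,y)\lambda(y)\,dy+\iint k(x,y)\lambda(x)\lambda(y)\,dx\,dy,$$
where the first sum is over ordered pairs of distinct events. We have $\int k(x,y)\,dy\le B^2$ and $\iint k^2\le B^42^{ld}$. Splitting the square of the first sum into terms with four, three and two distinct events bounds its expectation by
$$B^8+4B^7+2B^62^{ld}\le7B^82^{ld}.$$
The second term is at most $2B^3|W|$ in absolute value, and $E|W|^2\le2B^2$. The third is at most $B^4$. Minkowski's inequality gives
$$(EV_l^2)^{1/2}\le(\sqrt7+2\sqrt2+1)B^42^{ld/2}\le7B^42^{ld/2}.$$
The statistic $U$ is the case $a\equiv1$, $l=0$. ∎

### A.2 Distance to the Poisson process

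**Lemma A.2.** *The total variation distance between $e^*$ and $\Pi_\Lambda$ is at most $\kappa$.*

**Proof.** Fix a measurable $f$ with values in $[0,1]$. For $z\in[0,1]$, let $w^z$ retain each event of $w$ independently with probability $z$. Let $X_z\sim\Pi_{(1-z)\Lambda}$ be independent of everything else, and put $g(z)=Ef(W^z+X_z)$. Then $g(1)-g(0)=\int f\,de^*-\int f\,d\Pi_\Lambda$. Define
$$\varphi_z(x,w)=E\big[f(w^z+X_z+\delta_x)-f(w^z+X_z)\big].$$
Differentiating the retention probabilities and the Poisson intensity gives $g'(z)=\mathcal M(\varphi_z)$. The differentiation is justified because the conditional derivative given $W$ is bounded by $|W|+\int\Lambda$.

We have $|\varphi_z|\le1$. An event added to $w$ is retained with probability $z$, and second differences of $f$ are bounded by 2. Adding an event therefore changes $\varphi_z$ by at most $2z$. Hence both functions $1+2z|w|\pm\varphi_z(x,w)$ are nonnegative and nondecreasing.

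Since $\mathcal M(1)=0$ and $\mathcal M(|w|)=\kappa$, Assumption 2 gives $|g'(z)|\le2z\kappa$. Integrating over $z$ completes the proof. ∎

### A.3 Proof of Proposition 1

By Lemma A.1, $u\ge\kappa\ge0$ and $v_l\ge\|P_lr\|^2$. If the unconditional expectations all vanish, then almost surely $\kappa=0$ and $P_lr=0$ for every $l$. Lemma A.2 gives $e^*=\Pi_\Lambda$. Since $P_lr\to r$ in $L^2$ and $a>0$, we also obtain $\Lambda=\lambda$. Conversely, $e^*=\Pi_\lambda$ implies $c=0$ and $r=0$, so $u=v_l=0$. ∎

## B Coverage and length of the intervals

### B.1 Bias in one period

**Lemma A.3.** *Let $|Q|\le1$.*

*(a) If $|r|_s\le L$ and $x\mapsto Q(w+\delta_x)$ has $|\cdot|_b\le L$ for every $w$, then*
$$\Big|\int\rho Q\,de^*-\int Q\,d\Pi_h\Big|\le2KL\Big\{\sqrt u+\sum_{l=0}^J\pi_l\sqrt{v_l}+L2^{-J(s+b)}\Big\}.$$

*(b) Without any smoothness condition,*
$$\Big|\int\rho Q\,de^*-\int Q\,d\Pi_{a\Lambda}\Big|\le4K(\sqrt u+\sqrt{v_0}).$$

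**Proof.** Put $f=\rho Q$. Since $|e^*-\Pi_\Lambda|\le e^*+\Pi_\Lambda$ as measures, the Cauchy–Schwarz inequality and Lemma A.2 give
$$\Big|\int f\,de^*-\int f\,d\Pi_\Lambda\Big|\le\Big\{\int f^2\,d(e^*+\Pi_\Lambda)\Big\}^{1/2}(2\kappa)^{1/2}\le2K\sqrt\kappa. \tag{A.1}$$
We will also use
$$2\sqrt\kappa+\Big|\int(\Lambda-\lambda)\Big|\le\sqrt{5u}. \tag{A.2}$$

(a) Let $\Lambda_z=\lambda+z(\Lambda-\lambda)\le B$, and let $E_z$ denote expectation under $\Pi_{\Lambda_z}$. Then $E_0f=\int Q\,d\Pi_h$. Because $|f(w)|\le e^BB^{|w|}$, the series for $E_zf$ can be differentiated term by term. Using $\rho(w+\delta_x)=a(x)\rho(w)$, we obtain
$$\frac{d}{dz}E_zf=\int(\Lambda-\lambda)(x)\,E_z[f(W+\delta_x)-f(W)]\,dx=\int r\,m_z-(E_zf)\int(\Lambda-\lambda), \tag{A.3}$$
where $m_z(x)=E_z[\rho(W)Q(W+\delta_x)]$. We have $|E_zf|\le K$, $|m_z|\le K$ and $|m_z|_b\le KL$.

It follows that $\|m_z-P_lm_z\|\le KL2^{-lb}$, and likewise $\|r-P_Jr\|\le L2^{-Js}$. Hence
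$$|\langle r-P_Jr,\ m_z-P_Jm_z\rangle|\le KL^22^{-J(s+b)}.$$
If $b=0$, we bound the remaining part of $\int rm_z$ by $|\langle P_Jr,m_z\rangle|\le K\|P_Jr\|$. If $b>0$, we write it as
$$\langle P_Jr,m_z\rangle=\langle P_0r,m_z\rangle+\sum_{l=1}^J\langle P_lr,\ (P_l-P_{l-1})m_z\rangle$$
and use $\|(P_l-P_{l-1})m_z\|\le\|m_z-P_{l-1}m_z\|\le2KL2^{-lb}$. In both cases,
$$\Big|\int rm_z\Big|\le2KL\sum_{l=0}^J\pi_l\|P_lr\|+KL^22^{-J(s+b)}.$$
Now integrate (A.3) over $z\in[0,1]$ and add (A.1). The claim follows from (A.2), $\|P_lr\|\le\sqrt{v_l}$ and $\sqrt5\le2L$.

(b) A change of Poisson measure gives
$$\int f\,d\Pi_\Lambda=e^{\zeta}\int Q\,d\Pi_{a\Lambda},\qquad \zeta=\int r-\int(\Lambda-\lambda).$$
Since $e^\zeta=\int\rho\,d\Pi_\Lambda\le K$, we have $|e^\zeta-1|\le K|\zeta|$. Also $|\int r|=\|P_0r\|\le\sqrt{v_0}$. Combining these bounds with (A.1) and (A.2) proves the claim. ∎

### B.2 Proof of Theorem 1

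We prove part (a) first. Let $d_j$ be the bound in Lemma A.3(a) for period $j$. Let $\bar u,\bar v_l$ be the averages of the conditional means $u_j,v_{j,l}$ over $j=1,\dots,T$.

**Decomposition.** Writing $j=t-M+1+m$, we have the telescoping identity
$$\omega_{t,M}Y_t-G_{t,t-M+1}=\sum_{m=0}^{M-1}\omega_{t,m}\,(\rho_jG_{t,j+1}-G_{t,j}).$$
Both $\omega_{t,m}$ and $G_{t,j}$ are functions of $\overline H^*_{j-1}$, and $E_{j-1}[\rho_jG_{t,j+1}]=\int\rho_jQ_{t,j}\,de_j^*$. By Lemma A.3, the $m$th summand has conditional mean at most $\omega_{t,m}d_j$ in absolute value. Accordingly, write $\hat\theta-\theta=\mathcal B+\mathcal N$, where $\mathcal B$ averages the conditional means and $\mathcal N$ averages the centered terms.

**Sampling error.** For fixed $m$, the centered terms form a martingale difference sequence in $t$. Their second moments are at most $K^{2(m+1)}$, by iterated conditioning. Hence $(E\mathcal N^2)^{1/2}\le MK^M/\sqrt n$. By Chebyshev's inequality, $|\mathcal N|$ exceeds the last term of (1) with probability at most $\alpha/2$.

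**Bias.** The Cauchy–Schwarz inequality, the bound $T\le2n$, and Minkowski's inequality give
$$|\mathcal B|\le\sqrt2\,\hat S\Big(\frac1T\sum_{j=1}^Td_j^2\Big)^{1/2}\le3KL\hat S\Big\{\bar u^{1/2}+\sum_{l=0}^J\pi_l\bar v_l^{1/2}+L2^{-J(s+b)}\Big\}.$$
Define
$$\mathcal E=|\bar U-\bar u|^{1/2}+\sum_{l=0}^J\pi_l|\bar V_l-\bar v_l|^{1/2}.$$
The differences in $\mathcal E$ are averages of martingale differences. Lemma A.1 therefore gives $E(\bar V_l-\bar v_l)^2\le49B^82^{ld}/T$, and similarly for $\bar U$. Thus $(E\mathcal E^4)^{1/4}\le\eta$, and $\mathcal E>(2/\alpha)^{1/4}\eta$ has probability at most $\alpha/2$.

Since $\bar v_l^{1/2}\le(\bar V_l)_+^{1/2}+|\bar V_l-\bar v_l|^{1/2}$, and likewise for $\bar u$, outside this event $|\mathcal B|$ is at most the first term of (1). This proves coverage.

**Length.** Lemma A.1 gives $E\bar u\le\sigma^2$ and $E\bar v_l\le B^2\sigma^2$. Also $(\bar V_l)_+^{1/2}\le\bar v_l^{1/2}+|\bar V_l-\bar v_l|^{1/2}$, and $(E\hat S^2)^{1/2}\le MK^{M-1}$. The sum $\sum_l\pi_l$ is bounded by a constant depending only on $b$. By the Cauchy–Schwarz inequality,
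$$E|I|\le C\{\sigma+\eta+2^{-J(s+b)}+T^{-1/2}\}.$$
Our choice of $J$ gives $2^{-J(s+b)}\le CT^{-(s+b)/(4s+d)}\le C\epsilon_T$. Finally,
$$\eta\le\begin{cases}CT^{-1/4}2^{J(d/4-b)}\le CT^{-(s+b)/(4s+d)},&b<d/4,\\ CT^{-1/4}\log T,&b=d/4,\\ CT^{-1/4},&b>d/4.\end{cases}$$
This proves part (a).

For part (b), repeat the argument with Lemma A.3(b). Because $c_j\ge0$, we have $v_{j,0}\le(\int r_j)^2+B^2\kappa_j$. Hence $E\bar u\le\sigma_0^2$ and $E\bar v_0\le B^2\sigma_0^2$, while $\eta=6B^2T^{-1/4}$. ∎

## C Proof of Theorem 2

In every construction, the hidden variables $\xi_t$ are i.i.d. across periods and $Y_t\in\{-1,1\}$. The mean of $Y_t$ given the complete history and $W_t=w$ is a function $\mu(\xi_t,w)$. Thus $Q_{t,t}=\mu(\xi_t,\cdot)$, and $Q_{t,j}$ is constant for $j<t$. Each estimand is an average of $n$ i.i.d. terms bounded by one.

We always arrange that $E[Y_t\mid W_t]=0$. In the observed data, the outcomes are then independent random signs, as under $P_0$. Only the law of $W_t$ can distinguish the systems.

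**A two-system bound.** Suppose that an interval covers in two such systems. Suppose that their observed laws are within total variation $(1-2\alpha)/4$, and that their expected estimands differ by $g\ge c'T^{-1/4}$ for a fixed $c'>0$.

By Chebyshev's inequality, each estimand is within $g/4$ of its mean with probability $1-o(1)$. Under either system, the interval therefore comes within $g/4$ of both means with probability at least
$$1-2\alpha-(1-2\alpha)/4-o(1).$$
For large $T$, its expected length is at least $(1-2\alpha)g/4$.

To bound total variation, we use
$$\int\ell_{1+f}\,\ell_{1+f'}\,d\Pi_1=\exp\int ff', \tag{A.4}$$
which follows from the Poisson generating functional.

**A spatially constant confounder.** Let $\xi$ be a random sign and $\delta\le1/2$. Set
$$\Lambda=1+\delta\xi,\qquad \mu(\xi,w)=\pm\tfrac12\,\xi e^{\delta\xi}\,1\{|w|=0\}.$$
Assumptions 1 and 3 hold, since $r$ is constant over space and $\mu(\xi,w+\delta_x)=0$. The probability of an empty pattern is proportional to $e^{-\delta\xi}$, so $E[Y\mid W]=0$. Direct calculation gives
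$$E\theta=\pm\tfrac12e^{-a}\sinh\delta,\qquad E\theta^{\rm sc}=\pm\tfrac12e^{-a}\sinh\{(1-a)\delta\}.$$
The two choices of sign yield the same observed law, with $\sigma=\delta$ and $\sigma_0^2=(1+a^2)\delta^2$. The two-system bound proves part (b).

By (A.4), the chi-square divergence of the observed law from $P_0$ is
$$\{\cosh(\delta^2)\}^T-1\le e^{T\delta^4/2}-1.$$
Both estimands are zero under $P_0$. Taking $\delta=c_1T^{-1/4}$ with small $c_1$ proves part (a) for $\theta^{\rm sc}$. It also proves part (a) for $\theta$ when $b\ge d/4$.

**A rapidly varying confounder.** Let $b<d/4$ and $\tau=1/\lceil T^{1/(4s+d)}\rceil$. Partition $\Omega$ into $\tau^{-d}$ cubes of side $\tau$, with lower corners $x_i$. Fix a nonzero function $\psi$ on $\mathbb R^d$ that is supported in $\Omega$ and 1-Lipschitz in the maximum norm, with $|\psi|\le1$ and $\int\psi=0$.

For independent random signs $\xi_i$, put $f_\xi(x)=\sum_i\xi_i\psi\{(x-x_i)/\tau\}$. Then $|f_\xi|\le1$, and $|f_\xi|_\gamma\le2\tau^{-\gamma}$ for $\gamma\in[0,1]$. With $\delta=c_1\tau^s$ and $c_1\le1/2$, set $\Lambda=1+\delta f_\xi$ and
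$$\mu(\xi,\delta_x)=\tfrac12\tau^b\{f_\xi(x)-\delta f_\xi(x)^2\},\qquad \mu(\xi,w)=0\ \text{ if }|w|\ne1 .$$
We have $|\mu|\le1$, $|r|_s\le2ac_1\le L$, and $|x\mapsto\mu(\xi,w+\delta_x)|_b\le2$. Thus Assumptions 1 and 3 hold.

The total intensity is one for every $\xi$, so the likelihood of the pattern $\delta_x$ is proportional to $1+\delta f_\xi(x)$. Odd moments of $f_\xi(x)$ vanish, and therefore
$$E[(1+\delta f_\xi)(f_\xi-\delta f_\xi^2)]=E[f_\xi-\delta^2f_\xi^3]=0 .$$
Hence $E[Y\mid W]=0$. Under the intervention, however,
$$E\theta=ae^{-a}\int E\mu(\xi,\delta_x)\,dx=-\tfrac12ae^{-a}\|\psi\|^2c_1\tau^{s+b},$$
which has the order of $\epsilon_T$.

By (A.4), one plus the chi-square divergence from $P_0$ equals
$$\{\cosh(\delta^2\tau^d\|\psi\|^2)\}^{T\tau^{-d}}\le\exp(T\delta^4\tau^d/2)\le\exp(c_1^4/2).$$
For small $c_1$, the two-system bound completes the proof of part (a).

**A confounder masked by inhibition.** For a random sign $\xi$, let $e^*$ have density
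$$1+\tfrac12\xi\,(1\{|w|=0\}-1\{|w|=1\})$$
with respect to $\Pi_1$. This is a probability density, because the two indicated events have equal probability under $\Pi_1$. Its intensity is the constant $1-\xi/(2e)$, and its higher factorial moment densities equal one. Set $\mu(\xi,w)=\frac12(\xi-\frac12)1\{|w|=0\}$. Assumptions 1 and 3 hold.

Marginally $W\sim\Pi_1$, and $E[Y\mid W]=0$ because $E[(1+\xi/2)(\xi-1/2)]=0$. The observed law is therefore exactly $P_0$, whereas $E\theta=-e^{-a}/4$. The two-system bound proves part (c). ∎

## D Proof of Theorem 3

Let $\nu_t\in\mathcal J$ be the conditional law of $(\Lambda_t,W_t,Y_t)$ given $\overline H^*_{t-1}$. A change of measure gives $G_{t,t}=\vartheta(\nu_t)$. Every $\nu\in\mathcal J$ arises from an i.i.d. system whose hidden variable is $\Lambda$. For i.i.d. periods, the identified set is therefore the image under $\vartheta$ of the laws in $\mathcal J$ whose $(W,Y)$-marginal is $P$.

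**Part (a).** For $0\le g\le1$,
$$E\prod_{x\in W}\{1-zg(x)\}=E\exp\Big(-z\int g\Lambda\Big),\qquad z\in[0,1].$$
The right side is entire in $z$. Thus $P$ determines the Laplace functional of $\Lambda$, and hence its law. It then determines the joint law of $(\Lambda,W)$ and the functions $q^R_w$.

For any compatible $\nu$,
$$\vartheta(\nu)=\int E_\nu[YR\mid W=w]\,\Pi_h(dw).$$
The Hardy–Littlewood rearrangement inequality places this quantity in $[\theta^-,\theta^+]$.

To attain the endpoints, let $\Gamma_w$ be the distribution function of $R$ given $W=w$. Given $(\Lambda,w)$, draw $X$ uniformly from $[\Gamma_w(R-),\Gamma_w(R)]$. Conditionally on $W=w$, the variable $X$ is uniform on $[0,1]$ and $R=q^R_w(X)$ almost surely. The outcome kernels $Y=q^Y_w(X)$ and $Y=q^Y_w(1-X)$ both reproduce $P$, and they attain $\theta^+$ and $\theta^-$. Their mixtures attain all intermediate values.

Finally,
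$$\theta^+-\theta^-=\int\!\!\int_{1/2}^1\{q^R_w(z)-q_w^R(1-z)\}\{q^Y_w(z)-q^Y_w(1-z)\}\,dz\,\Pi_h(dw).$$
If $Y$ is conditionally nondegenerate, this vanishes exactly when $R$ is conditionally degenerate for almost every $w$. That means $\ell_\Lambda=\bar\ell$ almost surely, which holds exactly when $\Lambda$ is nonrandom.

**Part (b).** The law $\bar\nu=T^{-1}\sum_t\nu_t$ belongs to the convex set $\mathcal J$, and $\vartheta(\bar\nu)=\theta$. For each $i$, the difference $E_{\hat P}\phi_i-E_{\bar\nu}\phi_i$ is an average of martingale differences with variance at most one. Thus $E\,D(\bar\nu,\hat P)^2\le1/T$, and Markov's inequality gives coverage.

**Part (c).** The same calculation gives $D(P,\hat P)\le(\alpha T)^{-1/2}$ with probability at least $1-\alpha$. On that event, $I^\sharp$ contains the identified set.

For the other inclusion, give the space of patterns the topology of the disjoint union of the compact spaces of $k$-event patterns. The family $\mathcal J$ is tight, because $\mathcal K$ is compact and $|W|$ is stochastically dominated by a Poisson variable with mean $B$. It is weakly closed, because $\Lambda\mapsto\Pi_\Lambda$ is continuous in total variation. Hence it is weakly compact.

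The integrand defining $\vartheta$ is continuous and bounded by $C^{1+|w|}$ for a constant $C$. It is thus uniformly integrable over $\mathcal J$, and $\vartheta$ is continuous.

Almost surely $D(P,\hat P)\to0$. On this event, suppose that for infinitely many $T$ some law in the definition of $I^\sharp$ has its value outside $[\theta^--\varepsilon,\theta^++\varepsilon]$. A subsequence of these laws converges to some $\nu\in\mathcal J$ with $D(\nu,P)=0$ and $\vartheta(\nu)\notin[\theta^-,\theta^+]$. This contradicts part (a). ∎
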